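# Fast RoPE Attention after SETH: Matrix Multiplication Determines the Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alman and Song approximate attention with general rotary position embeddings (RoPE) in almost linear time when the dimension is $O(\log n)$ and the entries are $o(\sqrt{\log n})$. Their evidence that the entry bound is needed was the Strong Exponential Time Hypothesis (SETH), which was refuted in October 2026.

We show that matrix multiplication forces the entry bound. For every constant $c>0$, general RoPE attention with dimension $\log n$ and entries $c\sqrt{\log n}$ can multiply two matrices of side $\Theta(\sqrt n)$. Assuming that batches of matrices cannot be multiplied in almost linear time, we find the threshold for almost linear time in every dimension $d\ge3$. For the polynomial method we prove, with no hypothesis, that arithmetic circuits need size $n^{\omega/2-o(1)}$. The recently announced value $\omega=9/4$ makes this $n^{9/8-o(1)}$.

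We also use the refutation of SETH algorithmically. With bounded entries, every mask and position embedding computed by a linear-size circuit admits attention in time $n^{1+\delta}$ for every $\delta>0$.

## 1 Introduction

The cost of running a language model on a long input is dominated by attention. The main theoretical question about this operation is when it can be computed in time close to the size of its input.

**Attention Computation.** Given $Q,K,V\in\mathbb R^{n\times d}$, attention returns $D^{-1}AV$, where $A=\exp(QK^\top/d)$ entry-wise and $D=\mathrm{diag}(A\mathbf 1_n)$. Let $B$ bound the entries. For $d=O(\log n)$ and error $1/\mathrm{poly}(n)$, Alman and Song [AS23] achieve time $n^{1+o(1)}$ when $B=o(\sqrt{\log n})$. Under SETH, they rule out time $n^{2-q}$ once $d/\log n$ and $B/\sqrt{\log n}$ are large enough constants. In [AS25] they extend both results to RoPE.

**Bounded entries after SETH.** SETH is false [Ope26a, Cla26]; see [Gas26] for a short, formally verified proof. The reductions above pass through Orthogonal Vectors, so they remain valid under the low-dimensional Orthogonal Vectors conjecture. However, SETH was the main evidence for that conjecture. The reductions also say nothing about small constants or fixed dimension.

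**Formulation of RoPE Attention.** RoPE [SLP+24] inserts a matrix depending on $i-j$ between query $i$ and key $j$. We study the general problem of [AS25], which also covers relative position biases. We normalize by $1/d$, as in the remark following their definition.

**Definition 1.1** ($\mathsf{ARAttC}(n,d,B,\epsilon)$, [AS25]). The input consists of $Q,K,V\in[-B,B]^{n\times d}$ and matrices $W_k\in[-1,1]^{d\times d}$ for $|k|<n$. The $W_k$ share a support $S$ of size $O(d)$. Let
$$A_{i,j}:=\exp(Q_{i,*}W_{i-j}K_{j,*}^\top/d),\qquad D:=\mathrm{diag}(A\mathbf 1_n).$$
The task is to output $D^{-1}AV$ with entry-wise error at most $\epsilon$.

The next quantity is, up to a constant power, the number of monomials used by the polynomial method.

**Definition 1.2.** Let $g$ be the least positive integer with $(g/B^2)^g\ge n$, and let $R:=\binom{d+g}{d}$.

**Our Results.** Our first theorem needs no hypothesis.

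**Theorem 1.3** (reduction from matrix multiplication). *For every $c>0$ there is $a>0$ such that the following holds. Suppose $\mathsf{ARAttC}$ with $\epsilon=n^{-a}$ can be solved in time $T(n)$, either for $d=\lceil\log n\rceil$ and $B=c\sqrt{\log n}$, or for $d=3$ and $B=3\sqrt n$. Then two $N\times N$ zero-one matrices can be multiplied over $\mathbb Z$ in time $\widetilde O(T(7N^2))$.*

Ordinary attention in fixed dimension matches the best known bounds for maximum inner product at any temperature [HC26], and these are almost linear for $d=3$. So relative positions add real difficulty, unless matrices can be multiplied in almost linear time.

To cover all parameters we use many small products in place of one large product.

**Hypothesis 1.4** ($\mathsf{MMH}$). For every $\delta\in(0,1/2]$ there is $\gamma>0$ such that the following holds for $\sigma=\lfloor n^\delta\rfloor$. No randomized algorithm multiplies $\lfloor n/\sigma^2\rfloor$ pairs of $\sigma\times\sigma$ zero-one matrices over $\mathbb Z$ in time $O(n^{1+\gamma})$.

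Let $\omega$ be the exponent of matrix multiplication. The analogue of $\mathsf{MMH}$ for arithmetic circuits is equivalent to $\omega>2$ (see Fact 3.5). The equality $\omega=9/4$ has recently been announced ([Ope26b]; see [BG26]). None of our proofs uses that announcement.

**Theorem 1.5** (main result, the threshold). *There is an absolute constant $a$ such that the following holds for all efficiently computable $d=d(n)\in[3,n]$ and $B=B(n)\in[1,n]$.*

1. *If $R=n^{o(1)}$, then $\mathsf{ARAttC}$ can be solved in time $n^{1+o(1)}$ for every $\epsilon=1/\mathrm{poly}(n)$.*
2. *If $R=n^{\Omega(1)}$, then under $\mathsf{MMH}$ there is $\gamma>0$ such that $\mathsf{ARAttC}$ with $\epsilon=n^{-a}$ cannot be solved in time $O(n^{1+\gamma})$.*

Part 1 is the algorithm of [AS25] with general parameters. Part 2 is new, and says that no algorithm is almost linear on a larger range. The theorem specializes as follows.

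| Dimension | Almost linear time |
|---|---|
| constant $d\ge3$ | exactly when $B=n^{o(1)}$ |
| $3\le d=o(\log n)$ | exactly when $d\log(1+B^2/d)=o(\log n)$ |
| $d=\Theta(\log n)$, any constant | exactly when $B=o(\sqrt{\log n})$ |
| $d\ge(\log n)^{1+\Omega(1)}$ | impossible, even for $B=1$ |

For algorithms that first replace $\exp$ by a polynomial, we can remove the hypothesis.

**Theorem 1.6** (lower bound for the polynomial method). *Let $P$ be any complex polynomial of degree greater than $m\ge1$. Let $\sigma\ge2$ be an integer with $\sigma\le\lfloor(d-1)/m\rfloor^m$ and $7\sigma^2\le n$. Every arithmetic circuit that computes the $n$ sums $\sum_jP(Q_{i,*}W_{i-j}K_{j,*}^\top/d)\,v_j$, even for diagonal $W_k$, has at least*
$$\frac{n\,\sigma^{\omega-2}}{m\,2^{O(\sqrt{\log n})}}$$
*multiplication gates. If $d$ and $\deg P$ are at least $1+\log n$, it has at least $n^{\omega/2-o(1)}$.*

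Even for $B=1$, accuracy $1/n$ needs degree $\Omega(\log n/\log\log n)$ [AA22]. So if $\omega>2$, such circuits cannot improve the $n^{1+o(1)}$ of [AS25] to $n\,\mathrm{polylog}\,n$ when $d=\Theta(\log n)$.

These reductions store a matrix in the table $(W_k)$. Pure rotations leave no room for that. They satisfy $W_{i-j}=W_iW_j^\top$, so rotating the queries and keys reduces them to ordinary attention. For ordinary attention we give a separate reduction, which also works for every constant.

**Theorem 1.7** (ordinary attention). *For every $c>0$ there is $a>0$ such that the following holds. Suppose ordinary attention with $d=2\lfloor\log n\rfloor$, $B=c\sqrt{\log n}$ and $\epsilon=n^{-a}$ can be computed in time $O(n^\tau)$. Then Max-3-SAT on $N$ variables can be solved in time $2^{\tau N/2}\mathrm{poly}(N)$.*

The best known exponent for Max-3-SAT is $0.9601$ [BG26], so any $\tau<1.92$ would improve it.

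Finally, [AS25] asks which future variants of attention will admit fast algorithms. We give a general class.

**Definition 1.8** (position circuit). A *position circuit* is a Boolean circuit with $O(\log n)$ gates of fan-in two that reads the bits of $i$ and $j$. It defines two quantities.

- A matrix $W(i,j)\in[-1,1]^{d\times d}$ on a support of size $O(d)$. Each entry is a fixed linear combination of the gate values.
- A number $\chi(i,j)\ge0$. It is a product of one nonnegative weight per gate, selected by the value of that gate.

Coefficients and weights have $O(\log n)$ bits, and no row of $\chi$ is zero. The attention matrix is $A_{i,j}:=\chi(i,j)\exp(Q_{i,*}W(i,j)K_{j,*}^\top/d)$.

For example, $\chi$ can be any mask built from a constant number of additions, comparisons, fixed shifts and bitwise operations on $i$ and $j$. The depth of the circuit is unrestricted.

**Theorem 1.9** (upper bound for position circuits). *Let $d=O(\log n)$, $B=o(\sqrt{\log n})$ and $\epsilon=1/\mathrm{poly}(n)$. For every $\delta>0$, attention with any position circuit can be approximated to error $\epsilon$ in deterministic time $O(n^{1+\delta})$.*

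**Technique Overview: Limitation of the Fast Fourier Transform.** The algorithm of [AS25] relies on the fact that a Toeplitz matrix stays fast after an entry-wise product with a low-rank matrix. Just past the threshold, a few softmax evaluations can simulate a matrix of high rank, namely an equality test between a label on the query and a label on the key. We obtain this test by combining $O(\log n)$ temperatures.

A Toeplitz matrix under an equality test multiplies matrices. One factor is stored in the Toeplitz table and the other in the values. The test deletes the unwanted terms of the convolution.

**Technique Overview: Combining the Polynomial Method and Subexponential Counting.** We regard the matrix of a position circuit as the list of coefficients of a polynomial of constant degree. The new counting algorithms give this polynomial an arithmetic circuit of size $n^\eta$, for any $\eta>0$. Depth reduction then writes the matrix as a short sum of Kronecker products of small matrices. These take the place of the rescaled Toeplitz matrices of [AS25].

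**Roadmap.** Section 2 discusses related work, and Section 3 collects tools. Section 4 embeds matrix multiplication and settles the polynomial case. Section 5 concludes. The remaining proofs are in the appendix.

## 2 Related Work

**Hardness of Attention.** Near-quadratic lower bounds under SETH appear in [KWH23, AS23, AS25, GHS+25, HAP+26]. Attention is related to matrix multiplication in [GHS+25, SXYY26], but only when $d$ is polynomial in $n$. Recovering distance counts from a kernel at several scales is an idea of [ACSS20, AG24], which we adapt in Appendices A and B.

**Convolution and Matrix Multiplication.** The closest precedent for Lemma 4.2 is Indyk's reduction from Boolean matrix multiplication to text-to-pattern Hamming distances; see [GU18]. Separating independent products with a progression-free set follows [CW90].

**Masked Attention.** Low-rank attention can be combined with any mask that has a fast matrix-vector product [LLC+21, CLC+22]. Our addition is such a product for every linear-size circuit. It uses the counting algorithm of [Ope26a, Cla26] in the form given by [Gas26], and the depth reduction of [Hya79, VSBR83].

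## 3 Preliminaries

Section 3.1 fixes notation. Sections 3.2 and 3.3 deal with approximation error. Section 3.4 states the results that we import.

### 3.1 Notation

We write $\log$ for $\log_2$ and $[\sigma]$ for $\{0,\dots,\sigma-1\}$. Positions lie in $[n]$, and $n$ is sufficiently large. Algorithms run on a word RAM, and inputs are dyadic rationals with $O(\log n)$ bits. Randomized algorithms are amplified by taking entry-wise medians. Arithmetic circuits use $+$, $\times$ and constants.

### 3.2 Polynomial Approximation of Exponential

**Lemma 3.1.** *Let $s\ge1$, let $C\ge8s$ be an integer, and let $P(x)=\sum_{r<Cg}x^r/r!$. Then $|P(x)/e^x-1|\le n^{-C}$ whenever $|x|\le sB^2$.*

*Proof.* Definition 1.2 gives $B^2<g$. Hence
$$\Big|\frac{P(x)}{e^x}-1\Big|\le e^{2|x|}\frac{|x|^{Cg}}{(Cg)!}\le e^{2sg}\Big(\frac{es}{C}\Big)^{Cg}\Big(\frac{B^2}{g}\Big)^{Cg}\le n^{-C}.$$
The first step is Taylor's theorem, and the second uses $r!\ge(r/e)^r$. The last uses $es/C\le1/e$ and the definition of $g$. ∎

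**Fact 3.2.** *Multiply each entry of $A$ by a factor in $[1-\eta,1+\eta]$, where $\eta\le1/2$. Then each entry of $D^{-1}AV$ changes by at most $4\eta\|V\|_\infty$.*

*Proof.* Each normalized weight changes by a factor in $[1-2\eta,1+4\eta]$. ∎

### 3.3 Removing the Normalization

**Fact 3.3.** *Suppose the last key is zero and every row sum of $A$ is at most $H$. Let $v\in[-1,1]^n$, and let $\epsilon\le1/(4H)$ be inverse polynomial. Then one attention computation with error $\epsilon$ gives $Av$ with error $8\epsilon H^2$.*

*Proof.* By Fact 3.2, rounding the inputs to $O(\log n)$ bits adds error at most $\epsilon$. Use $v$ and the last unit vector as columns of $V$. We obtain $(Av)_i/D_{i,i}\in[-1,1]$ and $1/D_{i,i}\in[1/H,1]$, each with error $2\epsilon$. Their quotient has error at most $8\epsilon H^2$. ∎

### 3.4 Tools from Previous Work

**Fact 3.4** ([Beh46]). *In time $M^{1+o(1)}$ one can construct a nonempty set $U\subseteq\{1,\dots,M\}$ of size $M2^{-O(\sqrt{\log M})}$ in which $u+u'=2u''$ implies $u=u'=u''$.*

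**Fact 3.5** ([Sch81]). *The bilinear map that multiplies $T$ independent pairs of $\sigma\times\sigma$ matrices has tensor rank at least $T\sigma^\omega$.*

A *Ring CSP* consists of Boolean variables and constraints. Each constraint is a function from the assignments of some of the variables to a commutative ring. Its *width* is its number of variables. The *partition function* is the sum, over all assignments, of the product of all constraints.

**Lemma 3.6** ([Gas26, Theorem 1 and Section 2.1]). *For every $\varepsilon>0$ there is $C_\varepsilon$ such that the following holds. The partition function of a Ring CSP with total width $L$ and largest width $w$ can be computed with $C_\varepsilon^w2^{\varepsilon L}$ operations, after reading the input. The algorithm is deterministic. It accesses the ring only by additions and multiplications, starting from $0$, $\pm1$ and the constraint values.*

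## 4 How to Multiply Matrices with Attention under RoPE

We begin with an idealized attention in which a query sees only the keys that share its label.

**Definition 4.1** (matched convolution). Given labels $x_i,y_j\in[\sigma]$, a table $(b_k)_{|k|<n}$ and a vector $v$ with $v_{n-1}=0$, the *matched convolution* is
$$o_i:=\sum_{j\in[n]}\mathbf 1[x_i=y_j]\,b_{i-j}\,v_j\qquad(i\in[n]).$$

**Lemma 4.2.** *Let $7\sigma^2\le n$. There are labels for which one matched convolution computes $T\ge1$ independent products of $\sigma\times\sigma$ matrices, where $T\ge(n/\sigma^2)2^{-O(\sqrt{\log n})}$. Every $b_k$ and $v_j$ is zero or an entry of an input matrix.*

*Proof.* Let $\Delta=3\sigma^2$ and $M=\lfloor(n-1)/\Delta\rfloor-1\ge1$. Take $U$ from Fact 3.4, and let $(X^u,Y^u)_{u\in U}$ be the input pairs. For $u\in U$ and $\alpha,\beta,\gamma\in[\sigma]$, define
$$\begin{aligned}
i(u,\alpha,\gamma)&:=\Delta u+(\sigma+1)\alpha+\gamma,\\
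j(u,\beta,\gamma)&:=\Delta(M-u)+\sigma\beta+\gamma,\\
k(u,\alpha,\beta)&:=\Delta(2u-M)+(\sigma+1)\alpha-\sigma\beta.
\end{aligned}$$
Each expression is a multiple of $\Delta$ plus an offset in $(-\sigma^2,2\sigma^2)$, and such a representation is unique. Each offset determines its two arguments; for the third, recover $\alpha$ modulo $\sigma$. So all three maps are injective. The first two take values in $[n-1]$.

Give query $i(u,\alpha,\gamma)$ and key $j(u,\beta,\gamma)$ the label $\gamma$. Set
$$b_{k(u,\alpha,\beta)}:=X^u_{\alpha,\beta},\qquad v_{j(u,\beta,\gamma)}:=Y^u_{\beta,\gamma}.$$
All other labels and entries are zero.

Fix $i=i(u,\alpha,\gamma)$. Only keys $j=j(u',\beta,\gamma)$ can contribute to $o_i$, and for these
$$i-j=\Delta(u+u'-M)+(\sigma+1)\alpha-\sigma\beta.$$
This lies in the image of $k$ only if $u+u'=2u''$ for some $u''\in U$, which forces $u'=u$. In that case $i-j=k(u,\alpha,\beta)$. Therefore $o_i=\sum_\beta X^u_{\alpha,\beta}Y^u_{\beta,\gamma}$. ∎

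Next we encode labels as queries and keys.

**Definition 4.3** (code). A *code* of size $\sigma$ and slope $\mu>0$ consists of vectors $\phi(x),\psi(y)\in[-B,B]^d$ for $x,y\in[\sigma]$ such that
$$\langle\phi(x),\psi(y)\rangle/d=\mu\cdot z(x,y).$$
The *distance* $z(x,y)$ must be a nonnegative integer that vanishes exactly when $x=y$.

In the next two claims, unused coordinates are zero.

**Claim 4.4.** *For $1\le m\le d$ there is a code of size $\lfloor d/m\rfloor^m$ and slope $B^2/d$ whose distances are at most $m$.*

*Proof.* Let $r=\lfloor d/m\rfloor$, and view a label as a word in $[r]^m$. Encode a query letter $p$ by $B(\mathbf 1_r-e_p)$ and a key letter $p$ by $Be_p$. The distance is the number of differing letters. ∎

**Claim 4.5.** *For integers $1\le m\le d/3$ and $q\ge1$ there is a code of size $(q+1)^m$ and slope at least $B^2/(12mq^2)$. For $d=3$ the slope is $B^2/(6q^2)$.*

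*Proof.* View a label as a word in $\{0,1/q,\dots,1\}^m$. Encode a query letter $p$ by $B(p^2/2,-p,1/2)$ and a key letter $p'$ by $B(1,p',p'^2)$. These have inner product $B^2(p-p')^2/2$. Repeat each triple $r=\lfloor d/(3m)\rfloor\ge d/(6m)$ times. The distance is $\sum q^2(p-p')^2$, summed over the letters, and the slope is $rB^2/(2dq^2)$. ∎

These tools already settle the polynomial case.

*Proof of Theorem 1.6.* Suppose the circuit has $s$ multiplication gates. Use the labels of Lemma 4.2. Fix the first $d-1$ coordinates to a rescaled code from Claim 4.4, and use the last coordinate as an additive bias. The argument of $P$ can thus be made
$$z(x_i,y_j)+\theta+b_{i-j},$$
where $\theta$ is any constant and the $b_k$ are variables. The part of output $i$ that is bilinear in $(b,v)$ is
$$\sum_jP'(z(x_i,y_j)+\theta)\,b_{i-j}\,v_j.\tag{1}$$

This bilinear map has rank at most $2s$, by the argument of [Str73]. Indeed, the bilinear part of a product gate is a linear combination of the bilinear parts of its inputs, plus two products of a linear form in $b$ with a linear form in $v$.

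The shifts of $P'$ span all polynomials of degree at most $\deg P'$, and $\deg P'\ge m$. Their restrictions therefore span all functions on $\{0,\dots,m\}$. So $\mathbf 1[z=0]$ is a linear combination of $m+1$ shifts. Taking the same combination of the maps (1) shows that the matched convolution has rank at most $2(m+1)s$. Lemma 4.2 and Fact 3.5 give
$$2(m+1)s\ge(n/\sigma^2)\,2^{-O(\sqrt{\log n})}\,\sigma^\omega.$$
For the last statement, take $\sigma=\lfloor\sqrt{n/7}\rfloor$ and $m=\lceil\log\sigma\rceil$, so that $2m\le\log n$. ∎

## 5 Conclusion

The range in which the polynomial method makes general RoPE attention almost linear is the whole range in which this is possible, unless batches of matrices can be multiplied in almost linear time. This explanation does not depend on SETH, and it holds at every constant and in every dimension $d\ge3$. With bounded entries, the Toeplitz table can also be replaced by any linear-size circuit on the positions.

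---

# Appendix

**Roadmap.** Appendix A passes from polynomials to $\exp$ and proves Theorems 1.3 and 1.5. Appendix B proves Theorem 1.7, and Appendix C proves Theorem 1.9. Appendices D and E discuss limitations and impact.

## A How to Handle the Exp Terms

Section A.1 builds an equality test from several temperatures. Section A.2 finds a suitable code past the threshold. Section A.3 combines the two.

### A.1 An equality test from several temperatures

For $\mu>0$ and an integer $t\ge1$, let $\Gamma(\mu,t):=(e(1+2/\mu))^t$.

**Lemma A.1.** *Let $\rho=e^{-\mu/t}$ and $p(x)=\prod_{r=1}^t\frac{x-\rho^r}{1-\rho^r}=\sum_{s=0}^tp_sx^s$. Then:*

1. *$p(1)=1$, and $p(\rho^z)=0$ for integers $1\le z\le t$.*
2. *$\sum_s|p_s|\le\Gamma(\mu,t)$.*
3. *If $\mu\ge8$, then $|p(\rho^z)|\le e^{-2t}$ for all $z>t$.*

*Proof.* Part 1 is immediate. For part 2,
$$\sum_s|p_s|\le\prod_{r=1}^t\frac{1+\rho^r}{1-\rho^r}\le\prod_{r=1}^t\Big(1+\frac{2t}{\mu r}\Big)\le\frac{t^t(1+2/\mu)^t}{t!}\le\Gamma(\mu,t).$$
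The second step uses $\frac{1+e^{-y}}{1-e^{-y}}=1+\frac2{e^y-1}\le1+\frac2y$.

For part 3, note that $|\rho^z-\rho^r|\le\rho^r$ when $z>t\ge r$. Hence
$$|p(\rho^z)|\le\Gamma(\mu,t)\,\rho^{t(t+1)/2}\le(5e/4)^te^{-4t}\le e^{-2t}.\qquad∎$$

Call a code *$t$-good* if its distances are at most $t$, or if $\mu\ge8$ and $t\ge\ln n$.

**Lemma A.2.** *Suppose we have a $t$-good code of size at least $\sigma$ with $\Gamma:=\Gamma(\mu,t)=n^{O(1)}$. Then a matched convolution with zero-one $b$ and $v$ can be computed by $O(\log n)$ calls to $\mathsf{ARAttC}(n,d,B,1/(100n^2\Gamma))$ and $\widetilde O(nd)$ further time.*

*Proof.* Let $Q_{i,*}=\phi(x_i)$ and $K_{j,*}=\psi(y_j)$, except that the last key is zero. Write $z_{i,j}=z(x_i,y_j)$. For each $s=0,\dots,t$, make one call with
$$W_k:=-(s/t)\,b_k\,I_d.$$
There are $O(\log n)$ calls, because $t\le\ln\Gamma$. Let $A^{(s)}$ be the attention matrix of call $s$. Since $v_{n-1}=0$ and $b$ is zero-one,
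$$(A^{(s)}v)_i=\sum_j(1-b_{i-j})v_j+\sum_jb_{i-j}\,\rho^{sz_{i,j}}\,v_j.$$
All row sums are at most $n$, so Fact 3.3 gives this vector with error $0.08/\Gamma$.

The first sum is an ordinary convolution, which we compute exactly by the Fast Fourier transform. Since $\sum_sp_s=1$,
$$\sum_sp_s(A^{(s)}v)_i-\sum_j(1-b_{i-j})v_j=\sum_jp(\rho^{z_{i,j}})\,b_{i-j}\,v_j.$$
By part 2 of Lemma A.1, we know the left side with error $0.1$, using $O(\log n)$-bit approximations of the $p_s$. By parts 1 and 3, the right side is within $n\cdot n^{-2}$ of the integer $o_i$. Rounding gives $o_i$. ∎

### A.2 Choosing the code

**Lemma A.3.** *For every $\delta>0$ there is $\delta'\in(0,1/3]$ such that the following holds. If $R\ge n^\delta$, then for some $t$ there is a $t$-good code of size at least $n^{\delta'}$ with $\Gamma(\mu,t)\le n^{a_0}$. Here $a_0$ is an absolute constant.*

*Proof.* Let $\lambda=\ln n$. We use the bounds $R\le(e(1+g/d))^d$ and $R\le(e(1+d/g))^g$.

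*Case 1: $B^2\ge96\lambda$.* Apply Claim 4.5 with
$$m=\min\{\lfloor d/3\rfloor,\lfloor\lambda\rfloor\},\qquad q=\big\lfloor\sqrt{B^2/(96m)}\big\rfloor\ge1.$$
The slope is at least 8. So the code is $t$-good for $t=\lceil\lambda\rceil$, and $\Gamma\le n^2$.

If $m=\lfloor\lambda\rfloor$, the size is at least $2^m\ge\sqrt n$. Otherwise $3m\le d\le5m$. In this case $g\le\lceil eB^2\rceil\le3B^2$, so $g/d\le B^2/m<96(q+1)^2$. Hence
$$R\le\big(97e(q+1)^2\big)^{5m}\le(q+1)^{55m},$$
and the size is at least $n^{\delta/55}$.

*Case 2: $B^2<96\lambda$.* Now $2\le g\le\lceil96e\lambda\rceil$. Put $\sigma(m)=\lfloor d/m\rfloor^m$ and $m_0=\min\{g-1,\lfloor d/2\rfloor\}$. We first show that $\sigma(m_0)\ge n^{\delta'}$ for a suitable $\delta'$.

- Suppose $m_0=g-1$, and let $r=\lfloor d/m_0\rfloor\ge2$. Then $R\le(e(1+2r))^{2m_0}\le r^{8m_0}$, so $\sigma(m_0)\ge n^{\delta/8}$.
- Suppose $m_0=\lfloor d/2\rfloor$. Then $\sigma(m_0)\ge2^{d/3}$. The inequality $n^\delta\le(e(1+O(\lambda)/d))^d$ forces $d=\Omega_\delta(\lambda)$.

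Let $m\le m_0$ be the least positive integer with $\sigma(m)\ge n^{\delta'}$. By minimality, $\sigma(m)\le dn^{\delta'}\le n^2$. The code of Claim 4.4 is $m$-good, and
$$\Gamma=\Big(e\Big(1+\frac{2d}{B^2}\Big)\Big)^m\le(3e)^m\Big(\frac dm\Big)^m\max\Big\{1,\frac m{B^2}\Big\}^m\le(6e)^m\,\sigma(m)\,n.$$
The last step uses $d/m\le2\lfloor d/m\rfloor$ and $m<g$. Since $m<g\le\lceil96e\lambda\rceil$, the right side is at most $n^{a_0}$. ∎

### A.3 Main Result

*Proof of Theorem 1.3.* Let $n=7N^2$ and $\sigma=N$. By Lemma 4.2, one matched convolution computes the product. It remains to supply a code for Lemma A.2.

For $d=\lceil\log n\rceil$, use Claim 4.4 with $m=t=\lceil\log N\rceil\le d/2$. The size is at least $2^m\ge N$. The slope is at least $c^2/2$, so $\Gamma=n^{O_c(1)}$.

For $d=3$, use Claim 4.5 with $m=1$ and $q=N$. The slope is $9n/(6N^2)>8$, so we may take $t=\lceil\ln n\rceil$.

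In both cases the additional time is absorbed, since writing the output forces $T(n)\ge nd$. ∎

*Proof of Theorem 1.5.* Part 1 follows [AS25]. Let $|S|\le sd$ with $s\ge1$, so that the arguments of $\exp$ have magnitude at most $sB^2$. By Lemma 3.1 and Fact 3.2, we may replace $\exp$ by its Taylor polynomial $P$ of degree less than $Cg$, for a constant $C$. The multinomial theorem gives
$$P\Big(\frac{Q_{i,*}W_{i-j}K_{j,*}^\top}{d}\Big)=\sum_{\substack{\nu\in\mathbb N^S\\|\nu|<Cg}}\ \prod_{(\ell,\ell')\in S}\frac{\big(Q_{i,\ell}\,(W_{i-j})_{\ell,\ell'}\,K_{j,\ell'}/d\big)^{\nu_{\ell,\ell'}}}{\nu_{\ell,\ell'}!}.\tag{2}$$
Each summand is a Toeplitz matrix with rescaled rows and columns.

Let $h=\min\{d,g\}$. The number of summands is at most
$$\binom{C(d+g)}{Ch}\le\big(e(d+g)/h\big)^{Ch}=R^{O(1)},$$
because $R\ge((d+g)/h)^h\ge2^h$. Apply every summand to $\mathbf 1_n$ and to the columns of $V$ by exact integer convolution, on numbers of $O(g\log n)$ bits. Since $d,g\le R$, the total time is $n(R\log n)^{O(1)}$.

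For part 2, let $R\ge n^\delta$. Take $\delta'$ from Lemma A.3, and set $a=a_0+3$ and $\sigma=\lfloor n^{\delta'}\rfloor$. By Lemma 4.2, $n^{o(1)}$ matched convolutions compute $\lfloor n/\sigma^2\rfloor$ products. By Lemma A.2, each needs $O(\log n)$ attention calls. An $O(n^{1+\gamma})$ algorithm for attention would therefore compute the products in time $n^{1+\gamma+o(1)}$. For small enough $\gamma$ this contradicts $\mathsf{MMH}$. ∎

## B Hardness of Ordinary Attention

We write the distribution of satisfied clauses as attention at an imaginary temperature. We then reach that temperature by extrapolating from small real ones.

*Proof of Theorem 1.7.* Assume $N$ is even, and let $M=\mathrm{poly}(N)$ exceed the number of clauses. Split an assignment into halves $x,y\in\{0,1\}^{N/2}$. The number of satisfied clauses is an integer multilinear polynomial $F$ of degree at most three. Every mixed monomial has exactly one variable in one of the halves, so
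$$F(x,y)=F_1(x)+F_2(y)+\sum_\ell x_\ell f_\ell(y)+\sum_\ell h_\ell(x)y_\ell.$$

Fix $\xi\in[M]$. Write $\{\cdot\}$ for the fractional part, and let
$$s(x,y):=\sum_\ell x_\ell\{\xi f_\ell(y)/M\}+\sum_\ell\{\xi h_\ell(x)/M\}\,y_\ell\in[0,N].$$
This is an inner product of two vectors in $[0,1]^N$, one depending on $x$ and one on $y$. Moreover,
$$e^{2\pi\mathbf i\xi F(x,y)/M}=u(x)\,v(y)\,e^{2\pi\mathbf i\,s(x,y)}$$
for explicit $u(x)$ and $v(y)$ of modulus one. Let $G_x(\beta)=\sum_yv(y)e^{\beta s(x,y)}$.

Take $n=2^{N/2}+1$, so that $d=N$, and let $\beta_0=\min\{1,c^2/2\}\le B^2/d$. For real $\beta\in[0,\beta_0]$, the row sums are at most $ne^N$. Applying Fact 3.3 to the real and imaginary parts of $v$ gives all $G_x(\beta)$ with error $n^{O(1)-a}$.

Now interpolate at the nodes $\beta_0r/\Delta$ for $r=0,\dots,\Delta$, and evaluate at $2\pi\mathbf i$. Each node is within distance 8 of $2\pi\mathbf i$. So the absolute values of the Lagrange weights sum to at most
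$$\sum_{r=0}^\Delta\frac{(8\Delta/\beta_0)^\Delta}{r!\,(\Delta-r)!}\le(16e/\beta_0)^\Delta=:\Lambda.$$
For $|\beta|\le8$ and $\Delta\ge16N$, the function $e^{\beta s(x,y)}$ is within $(8eN/\Delta)^\Delta$ of its Taylor polynomial of degree $\Delta$. Interpolation is exact on that polynomial. The error for each pair $(x,y)$ is therefore at most $(1+\Lambda)(8eN/\Delta)^\Delta$. This is at most $4^{-N}$ when $\Delta=CN$ for a large constant $C=C(c)$.

With this choice $\Lambda=n^{O_c(1)}$. So for large enough $a$ we obtain $\sum_{x,y}e^{2\pi\mathbf i\xi F(x,y)/M}$ with error less than $1/4$, for every $\xi$. An inverse Fourier transform followed by rounding gives the number of assignments with each value of $F$. We made $\mathrm{poly}(N)$ calls in total. ∎

## C How to Handle Position Circuits

Section C.1 recalls depth reduction. Section C.2 gives the fast matrix-vector product. Section C.3 applies it to attention.

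### C.1 Splitting an arithmetic circuit

A polynomial is *set-multilinear* in $\Delta$ groups of variables if every monomial contains exactly one variable from each group. The next lemma is the standard step of [Hya79, VSBR83].

**Lemma C.1.** *Let $f$ be set-multilinear of degree $\Delta\ge2$, with an arithmetic circuit of size $s$. Then $f$ is a sum of $O_\Delta(s)$ products of three set-multilinear polynomials whose groups partition those of $f$. Each factor has degree at most $2\Delta/3$. A circuit for it of size $O_\Delta(s)$ can be found in time $\widetilde O_\Delta(s)$.*

*Proof.* Replace each gate by its set-multilinear components, one for each subset of the groups. This multiplies the size by $O_\Delta(1)$. Now each sum joins gates on the same groups, and each product joins gates on disjoint groups.

Call a gate *large* if its degree exceeds $2\Delta/3$. Call it *critical* if it is a large product with no large input. For a critical gate $u$, let $h_{v,u}$ be the value of gate $v$ after replacing $u$ by 1 and all other critical gates by 0.

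We claim that every large gate satisfies $v=\sum_uu\cdot h_{v,u}$, where $h_{v,u}$ is zero or set-multilinear in the groups of $v$ outside $u$. This is clear for critical gates, and it passes through sums. Every other large product has exactly one large input. Its other input depends on no critical gate, so the claim passes through it too.

Apply the claim to the output gate, and write each $u$ as the product of its two inputs. ∎

### C.2 Expanding a circuit into Kronecker products

**Lemma C.2.** *Fix $C,\delta>0$. Take a Boolean circuit with at most $C\log n$ gates of fan-in two that reads $i$ and $j$. Give each gate two weights from a commutative ring, one for each of its values. Let $M_{i,j}$ be the product of the selected weights. Then $Mv$ can be computed with $O(n^{1+\delta})$ operations.*

*Proof.* Pad so that $n=2^\ell$. Fix an integer $k\ge\max\{3,2/\delta\}$, and let $h=\lceil\log_{3/2}k\rceil$ and $\eta=1/(k3^h)$. Partition the $\ell$ bit positions into $J\ge k$ chunks of size at most $\lceil\ell/J\rceil$, where $J$ is a constant chosen below. Write $i_t$ and $j_t$ for the bits of $i$ and $j$ in chunk $t$. Consider the set-multilinear polynomial
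$$f:=\sum_{i,j}M_{i,j}\prod_{t=1}^JX_t[i_t,j_t].$$

This is the partition function of a Ring CSP over the polynomial ring in the $X_t$. Its variables are the input bits and the gate values. Each gate has a constraint of width at most three, equal to the selected weight if the gate is computed correctly and to zero otherwise. Chunk $t$ has the constraint $X_t$.

The total width is at most $(3C+2)\ell$, and the largest width is at most $2\ell/J+3$. Record the ring operations of the algorithm in Lemma 3.6. They form an arithmetic circuit for $f$ of size at most
$$C_\varepsilon^{2\ell/J+3}\,2^{\varepsilon(3C+2)\ell}.$$
Choose $\varepsilon$ small and then $J$ large, so that this is $O(n^\eta)$.

Apply Lemma C.1 recursively to every factor of degree greater than $J/k$. The recursion has depth at most $h$, so each final product arises from at most $3^h$ applications. Thus $f$ is a sum of $O(n^{\eta3^h})=O(n^{1/k})$ products whose factors have degree at most $J/k$. The exponent here does not depend on $J$.

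The coefficients of one factor form a square matrix of side $O(n^{1/k})$, indexed by the bits of $i$ and $j$ in its chunks. We obtain them by evaluating its circuit on unit vectors, using $O(n^{2/k+\eta})$ operations. The coefficients of a product form the Kronecker product of these matrices, up to a permutation of bit positions. Applying the at most $J$ matrices one at a time costs $O(n^{1+1/k})$.

The coefficients of $f$ are the entries of $M$. Summing over all products therefore gives $Mv$ in $O(n^{1+2/k})$ operations. ∎

### C.3 Attention with a position circuit

*Proof of Theorem 1.9.* We may assume $B\ge1$. Here $g=o(\log n)$, so $R=n^{o(1)}$. Since $\chi\ge0$, Lemma 3.1 and Fact 3.2 let us replace $\exp$ by its Taylor polynomial of degree less than $G=O(g)$. Expand as in (2). It suffices to apply each of the $n^{o(1)}$ matrices
$$M^{(\nu)}_{i,j}:=\chi(i,j)\prod_{e\in S}W_e(i,j)^{\nu_e},\qquad|\nu|<G,$$
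to $d+1$ vectors.

After clearing denominators, all inputs and outputs are integers of $\mathrm{polylog}\,n$ bits. We may therefore work modulo $p^b$, for a prime $p>G$ and $b=\mathrm{polylog}\,n$. Let $\mathcal A$ be the ring of polynomials in variables $(t_e)_{e\in S}$ over $\mathbb Z/p^b$, truncated below degree $G$. One operation in $\mathcal A$ takes time $n^{o(1)}$.

The exponential of a linear form is well defined in $\mathcal A$, and it turns sums into products. Each $W_e(i,j)$ is a linear combination of gate values. Hence
$$M_{i,j}:=\chi(i,j)\exp\Big(\sum_{e\in S}t_eW_e(i,j)\Big)$$
is a product of one weight per gate, and Lemma C.2 applies to it. The coefficient of $t^\nu$ in $M$ is $M^{(\nu)}/\prod_e\nu_e!$. Using Lemma C.2 with $\delta/2$, the total time is $n^{1+\delta/2+o(1)}$. ∎

**Remark C.3.** Position circuits and Toeplitz tables cannot be combined in almost linear time unless matrices can be multiplied that fast. In Lemma 4.2, take $n=7\sigma^2$ with $\sigma$ a power of two. The labels are then computed from the positions by a constant number of subtractions and comparisons. So the equality test is the mask of a position circuit.

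## D Limitations

We do not settle whether attention with large entries needs quadratic time. That conclusion still rests on the Orthogonal Vectors conjecture. Our bounds from matrix multiplication have exponent at most $\omega/2$, and they use inverse-polynomial accuracy. They apply to the general problem of [AS25], and not to pure rotations, for which we have only Theorem 1.7.

For unrestricted algorithms, the lower bound in Theorem 1.5 is conditional. A lower bound on $\omega$ concerns arithmetic circuits and does not prove $\mathsf{MMH}$ on a word RAM. The constants in Theorem 1.9 are far too large for practical use.

## E Impact Statement

The results are theoretical. They identify the parameter ranges in which a search for almost linear, high-accuracy attention algorithms can succeed.

## References

- [AA22] A. Aggarwal, J. Alman. Optimal-degree polynomial approximations for exponentials and Gaussian kernel density estimation. CCC 2022.
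- [ACSS20] J. Alman, T. Chu, A. Schild, Z. Song. Algorithms and hardness for linear algebra on geometric graphs. FOCS 2020.
- [AG24] J. Alman, Y. Guan. Finer-grained hardness of kernel density estimation. CCC 2024.
- [AS23] J. Alman, Z. Song. Fast attention requires bounded entries. NeurIPS 2023.
- [AS25] J. Alman, Z. Song. Fast RoPE attention: combining the polynomial method and Fast Fourier Transform. arXiv, May 2025.
- [Beh46] F. Behrend. On sets of integers which contain no three terms in arithmetical progression. PNAS, 1946.
- [BG26] K. Bringmann, E. Gorbachev. Rectangular k-wise matrix multiplication, triangle listing, and unified fine-grained refutations. arXiv:2612.27091.
- [Cla26] Claude (Anthropic). A $2^{o(n)}$ time algorithm for 3-SAT. Preprint, October 2026.
- [CLC+22] K. Choromanski et al. From block-Toeplitz matrices to differential equations on graphs: towards a general theory for scalable masked Transformers. ICML 2022.
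- [CW90] D. Coppersmith, S. Winograd. Matrix multiplication via arithmetic progressions. J. Symbolic Comput., 1990.
- [Gas26] S. Gaspers. A refutation of #ETH via Ring CSPs, and its algorithmic consequences. arXiv:2612.34699.
- [GHS+25] S. Gupta, B. Huang, B. Saha, Y. Xu, C. Ye. Subquadratic algorithms and hardness for attention with any temperature. arXiv:2505.14840.
- [GU18] P. Gawrychowski, P. Uznański. Towards unified approximate pattern matching for Hamming and $L_1$ distance. ICALP 2018.
- [HAP+26] L. Haverbeck, C. Amo Alonso, A. F. Posada-Moreno, S. Trimpe, M. Pavone. Efficiently approximating attention is hard. arXiv:2609.37261.
- [HC26] Z. Huang, G. Chen. Softmax attention with any temperature in fixed dimension: matching the best known maximum-inner-product bounds. arXiv:2611.06055.
- [Hya79] L. Hyafil. On the parallel evaluation of multivariate polynomials. SIAM J. Comput., 1979.
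- [KWH23] F. D. Keles, P. M. Wijewardena, C. Hegde. On the computational complexity of self-attention. ALT 2023.
- [LLC+21] S. Luo et al. Stable, fast and accurate: kernelized attention with relative positional encoding. NeurIPS 2021.
- [Ope26a] OpenAI. The Exponential Time Hypothesis is false. Preprint, October 2026.
- [Ope26b] OpenAI. The matrix multiplication exponent is nine fourths. Preprint, 2026.
- [Sch81] A. Schönhage. Partial and total matrix multiplication. SIAM J. Comput., 1981.
- [SLP+24] J. Su et al. RoFormer: enhanced transformer with rotary position embedding. Neurocomputing, 2024.
- [Str73] V. Strassen. Vermeidung von Divisionen. J. Reine Angew. Math., 1973.
- [SXYY26] B. Saha, Y. Xu, C. Ye, H. Yu. On the computational hardness of transformers. arXiv:2603.11332.
- [VSBR83] L. Valiant, S. Skyum, S. Berkowitz, C. Rackoff. Fast parallel computation of polynomials using few processors. SIAM J. Comput., 1983.
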